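# Stein's phenomenon in log-concave exponential families via dimension doubling

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Let $\bar X$ be the mean of $n$ observations from the exponential family generated by a log-concave density $e^{-V}$ on $\mathbb R^p$, and let the mean vector be estimated under information normalized quadratic loss. No independence of coordinates, symmetry or smoothness is assumed. We prove that, for every $n\ge n_0(p)$, $\bar X$ is inadmissible if and only if Brownian motion is transient on a $2p$-dimensional Kähler manifold attached to the family. In particular, if $\{V\le t\}$ has volume $t^{d/2+o(1)}$, then for such $n$ the sample mean is inadmissible when $d>2$ and admissible when $d<2$. The domination is exact and holds on the whole parameter space. The transience criterion persists when independent Poisson coordinates are adjoined. For these, the construction is the polydisc transform of Johnstone and MacGibbon, and each coordinate adds two to $d$.

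*Key words:* Admissibility, exponential family, polydisc transform, recurrence, Calderón–Zygmund inequality.

*Classification A.M.S.:* 62 C 15, 62 F 10.

RÉSUMÉ. — Pour une famille exponentielle engendrée par une densité log-concave sur $\mathbb R^p$, la perte quadratique normalisée et $n\ge n_0(p)$ observations, la moyenne empirique est inadmissible si et seulement si le mouvement brownien d'une variété kählérienne associée, de dimension réelle $2p$, est transient.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from the family

$$P_\theta(dx)=e^{\theta\cdot x-\psi(\theta)}\nu(dx),\qquad \theta\in\Theta=\{\psi<\infty\}.$$

Here $\nu$ is a probability measure on $\mathbb R^p$ not carried by a hyperplane, and $\Theta$ is assumed open. Write $\mu=\nabla\psi$ for the mean and $\Sigma=\nabla^2\psi$ for the covariance. We estimate $\mu$ under the information normalized loss

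$$L(a,\theta)=n\,(a-\mu)^T\Sigma^{-1}(a-\mu).\tag{1}$$

The sample mean $\bar X$ has constant risk $p$. We ask for which families it can be improved.

When $p=1$ and $\Theta=\mathbb R$, it is admissible (Girshick and Savage, 1951; Karlin, 1958). Inadmissibility begins at $p=3$ for normal data (Stein, 1956), but at $p=2$ for Poisson data (Clevenson and Zidek, 1975). Brown (1979) observed that $p$ Poisson means behave like $2p$ normal means, and argued heuristically that a differential inequality should decide admissibility in general.

Characterizations by recurrence were proved, under side conditions, for normal data by Brown (1971) and for Poisson data by Johnstone (1986). For general families there are sufficient conditions for admissibility under squared error (Brown and Hwang, 1982) and an asymptotic theory of second order admissibility (Levit, 1985). The exact domination theorems of Hudson (1978), Berger (1980) and Ghosh, Hwang and Tsui (1983) use independent coordinates and an unbiased estimate of the risk difference. For the loss (1) in a general family, neither is available.

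Our starting point is the polydisc transform $\omega\mapsto(|\omega_1|^2,\dots,|\omega_p|^2)$ on $\mathbb C^p$. Johnstone and MacGibbon (1993) used it to express second order Poisson minimax risk through the Laplacian in $2p$ dimensions. Every exponential family has a similar doubling, known in information geometry (see Molitor, 2021). It is the Kähler manifold

$$\mathcal M=\Theta\times(\mathbb R/4\pi\mathbb Z)^p,\qquad ds^2=d\theta^T\Sigma\,d\theta+d\varphi^T\Sigma\,d\varphi .$$

On functions of $\theta$, its Laplacian is

$$\mathcal Lu=\operatorname{tr}(\Sigma^{-1}\nabla^2u).\tag{2}$$

For Poisson data, the coordinates $\omega_k=e^{(\theta_k+i\varphi_k)/2}$ make $\mathcal M$ flat, and $\omega\mapsto\mu$ is the polydisc transform. For normal data, $\mathcal M$ is a cylinder with $p$ unbounded directions. In general $\mathcal L$ differs from the Laplacian of the Fisher metric on $\Theta$, which would predict the wrong Poisson threshold.

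We have three aims.

(1) To prove that, for log-concave families and $n\ge n_0(p)$, $\bar X$ is inadmissible exactly when $\mathcal M$ is transient. The main work is to obtain exact domination from transience alone. The converse is a classical argument.

(2) To decide transience, outside a critical case, from the volume growth of Kullback–Leibler balls.

(3) To extend the characterization to models with additional independent Poisson coordinates.

Section 2 records local regularity properties. Section 3 states the results and reduces the main theorem to two constructions. Section 4 constructs a vector field, and Section 5 a statistic that estimates it with small enough bias. The remaining proofs are in Section 6.

HEURISTICS. — Put $|v|_\theta^2=v^T\Sigma(\theta)^{-1}v$ and

$$\operatorname{div}F=\sum_i\partial F_i/\partial\mu_i=\operatorname{tr}(\Sigma^{-1}\nabla F).$$

If a statistic $g$ has finite second moment for every $\theta$, differentiation under the integral gives $\operatorname{div}E_\theta g=nE_\theta[(\bar X-\mu)^T\Sigma^{-1}g]$. Hence

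$$R(\bar X+g,\theta)-p=2\operatorname{div}E_\theta g+nE_\theta|g|_\theta^2.\tag{3}$$

Transience provides $u>0$ with $\mathcal Lu<0$, and then $F=\nabla\log u$ satisfies $\operatorname{div}F<-|F|_\theta^2$. This suggests taking for $g$ a small multiple of an estimate of $F$. However, the bias of the plug-in estimate involves the whole Hessian of $u$, while the gain involves only its trace. For fixed $n$, nothing prevents the bias from prevailing far out in $\Theta$.

We overcome this in two steps. Where the bias has size $s$, approximation of analytic functions reduces it to $s/\log^3(1/s)$ at an acceptable cost in variance. The Kähler structure shows that the Hessian of a potential misses integrability by at most logarithmic factors. The reduced bias is therefore integrable, and can be absorbed into $-\mathcal Lu$.

*Notation.* — The map $\theta\mapsto\mu$ is a diffeomorphism onto the interior of the convex support of $\nu$ (Brown, 1986, Theorem 3.6). Gradients are taken in $\theta$. Volumes and $L^q$ norms on $\Theta$ refer to $d\mu=\det\Sigma\,d\theta$. Thus $\mathcal L=\operatorname{div}\nabla$ is symmetric, with energy $\mathcal E(v)=\int|\nabla v|_\theta^2\,d\mu$. In proofs we make an affine change so that $\mu(0)=0$ and $\Sigma(0)=I$; then $\psi\ge0$.

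Let $\rho$ be the distance for the Fisher metric $d\theta^T\Sigma\,d\theta$. The Kullback–Leibler divergence is

$$D(\theta,\eta)=\psi(\eta)-\psi(\theta)-\mu(\theta)\cdot(\eta-\theta).$$

The *chart at* $\theta$ gives $\eta$ the coordinate $\xi=\Sigma(\theta)^{1/2}(\eta-\theta)$ and multiplies vectors of the mean space by $\Sigma(\theta)^{-1/2}$. The observations become $Z_i=\Sigma(\theta)^{-1/2}(X_i-\mu(\theta))$, with cumulant function $\psi_\theta(\xi)=D(\theta,\eta)$. The formulas for $\mathcal L$ and $\operatorname{div}$ are unchanged, with $\psi_\theta$ in place of $\psi$.

*Definitions.* — (i) The family is *recurrent* if, for every compact $K\subset\Theta$, there are compactly supported Lipschitz functions equal to $1$ on $K$ and of arbitrarily small energy. Otherwise it is *transient*. Transience is equivalent to transience of Brownian motion on $\mathcal M$, to the existence of a non-constant positive superharmonic function, and to finiteness of the Green function (Grigor'yan, 1999, Theorem 5.1).

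(ii) The family is *uniformly regular* if there are $\kappa\ge1$ and an integer $m$ such that, under every $P_\theta$ and in the chart at $\theta$:

- (A1) $|E(v\cdot Z_1)^3|\le\kappa$ for all unit vectors $v$;
- (A2) the law of $Z_1+\dots+Z_m$ dominates $\kappa^{-1}$ times Lebesgue measure on $\{|z|\le\kappa^{-1}\}$.

(iii) Let $\psi^*(x)=\sup_\theta\{\theta\cdot x-\psi(\theta)\}$, so that $\psi^*(\mu(\theta))=D(\theta,0)$. Put

$$N(t)=\operatorname{vol}\{\psi^*\le t\},\qquad d=2\liminf_{t\to\infty}\frac{\log N(t)}{\log t}.\tag{4}$$

We call $d$ the *growth dimension*. Convexity gives $N(2t)\le2^pN(t)$, so $d\le2p$.

## 2. LOCAL REGULARITY OF THE FAMILY AND OF SOLUTIONS

If $\nu$ has a log-concave density, so does each $P_\theta$. Such densities decay exponentially, so $\Theta$ is open. A standardized log-concave density has bounded third moments and is at least $c(p)>0$ on $\{|z|\le1/9\}$ (Lovász and Vempala, 2007, Section 5). Thus **log-concave families are uniformly regular**, with $m=1$ and $\kappa=\kappa(p)$.

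In Sections 2, 4 and 5 the family is uniformly regular. Positive constants $c,C$ depend only on $p,\kappa,m$, and $C_n$ may also depend on $n$. The three lemmas below are proved in Section 6.

LEMMA 1. — *There is $r=r(p,\kappa)\in(0,1)$ such that the following hold for all $\theta,\eta$.*

(i) *In the chart at $\theta$, the ball $|\xi|\le r$ lies in $\Theta$, and $\frac12I\le\nabla^2\psi_\theta\le2I$ there. Moreover, $\psi_\theta$ extends holomorphically to the complex ball of radius $r$, with $|\psi_\theta|\le1$.*

(ii) *$\Sigma(\eta)\le e^{\kappa\rho(\theta,\eta)}\Sigma(\theta)$ and $|\mu(\eta)-\mu(\theta)|_\theta\le Ce^{C\rho(\theta,\eta)}$.*

(iii) *$\rho(\theta,\eta)+|\Sigma(\theta)^{1/2}(\eta-\theta)|+|\mu(\theta)-\mu(\eta)|_\eta\le C(1+D(\theta,\eta))$.*

By (i), the metric is complete. Fix a maximal $r/8$-separated set $\{\theta_j\}_{j\ge0}$ with $\theta_0=0$. Write $\psi_j=\psi_{\theta_j}$, and let $B_j$ be the ball $|\xi|\le r$ in the chart at $\theta_j$. The concentric balls of radius $r/4$ cover $\Theta$.

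A $\rho$-ball of radius $r/2$ contains at most $C$ of the $\theta_j$. Following shortest paths in steps of $r/4$, we see that a ball of radius $t$ contains at most $Ce^{Ct}$ of them. In particular, the $B_j$ have bounded overlap. Since $\operatorname{vol}B_j\asymp\det\Sigma(\theta_j)^{1/2}$, part (ii) gives a constant $A$ such that

$$\sum_je^{-A\rho(\theta_j,\theta)}\le C,\qquad \int e^{-A\rho(\theta_j,\cdot)}d\mu\le C\operatorname{vol}B_j.\tag{5}$$

Call a positive function $h$ *moderate* if $h(\eta)\le Ce^{C\rho(\theta,\eta)}h(\theta)$ for all $\theta,\eta$.

LEMMA 2. — *There are functions $b_j\asymp e^{-A\rho(\theta_j,\cdot)}$ which, in the chart at any $\theta$, extend holomorphically to $|\xi|<c$ with $|b_j(\xi)|\le Cb_j(\theta)$.*

LEMMA 3. — *If $n\ge C$, then almost surely $\bar X=\mu(\hat\theta)$ for some $\hat\theta\in\Theta$, and $E_\theta\exp\{cn\rho(\theta,\hat\theta)\}\le C_n$ for all $\theta$.*

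We also use the standard interior estimate for equations with analytic coefficients (Morrey and Nirenberg, 1957). The passage from an $L^1$ bound to a supremum bound is Theorem 9.20 of Gilbarg and Trudinger (1983).

THEOREM 4. — *Let $a_{ik}$ and $f$ be holomorphic on the complex ball $|\xi|<s$, with $|a_{ik}|\le\Lambda$. Suppose that at real points $(a_{ik})$ is real, symmetric and at least $\Lambda^{-1}I$. Then every solution of $\sum a_{ik}\partial_i\partial_ku=f$ in the real ball extends holomorphically to $|\xi|<s'$, and there*

$$|u|\le\Lambda'\Big(\int_{|\xi|<s}|u|\,d\xi+\sup|f|\Big).$$

*The constants $s',\Lambda'$ depend only on $p,s,\Lambda$.*

## 3. MAIN RESULTS AND OUTLINE OF PROOFS

THEOREM 5. — *Consider estimation under the loss* (1).

(i) *In any recurrent family, $\bar X$ is admissible for every $n$.*

(ii) *There is $n_0=n_0(p,\kappa,m)$ with the following property. In any transient, uniformly regular family and for every $n\ge n_0$, some estimator has risk strictly less than $p$ at every $\theta\in\Theta$.*

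(iii) *The conclusion of* (ii) *also holds for any transient family obtained from a uniformly regular one by adjoining independent Poisson coordinates with unknown means. Here $p$ counts all coordinates.*

*In particular, for a log-concave family and $n\ge n_0(p)$, $\bar X$ is admissible if and only if the family is recurrent.*

The next result does not require uniform regularity.

THEOREM 6. — (i) *If $\Theta\ne\mathbb R^p$, or if $\int_1^\infty dt/N(t)<\infty$, the family is transient.*

(ii) *If $\Theta=\mathbb R^p$ and $\liminf_{t\to\infty}N(t)/t<\infty$, it is recurrent.*

(iii) *If $\Theta=\mathbb R^p$ and $\limsup_{|\theta|\to\infty}\psi(2\theta)/\psi(\theta)<\infty$, where $\nu$ is centred, it is recurrent if and only if $\int_1^\infty dt/N(t)=\infty$.*

COROLLARY 7. — *Take a uniformly regular family, possibly with independent Poisson coordinates adjoined. If $d<2$, then $\bar X$ is admissible for all $n$. If $d>2$, it is inadmissible for all $n\ge n_0$. When $\nu$ has a log-concave density $e^{-V}$, one has $N(t)\asymp\operatorname{vol}\{V\le t\}$ for large $t$.*

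*Examples.* — For normal data $N(t)\asymp t^{p/2}$, and for Poisson data $N(t)\asymp(t/\log t)^p$. So $d=p$ and $d=2p$ respectively, and the two classical thresholds are the same condition $d>2$.

Now let $n\ge n_0(p)$ and let $V$ be any convex function with the stated order of growth at infinity.

- If $V\asymp|x|^q$ with $q>1$, then $\bar X$ is inadmissible exactly when $p>q$.
- If $V\asymp\sum|x_i|^{q_i}$ with all $q_i>1$, it is inadmissible exactly when $\sum1/q_i>1$.
- If $p=2$ and $V\asymp|x|^2/\log^a|x|$, it is inadmissible exactly when $a>1$.

*Remark 1.* — Some restriction on $n$ is needed in Theorem 5 (ii). Take $X=(Y,Y^2)$, with $Y$ normal of unknown mean and variance. The standardized laws agree up to orthogonal maps, so (A1) and (A2) hold, with $m=3$. The family is transient because $\Theta\ne\mathbb R^2$.

Suppose $n=1$ and $X+g$ has risk at most $2$. Then $E_\theta|g|_\theta^2\le8$, so $E_\theta|g|^2\le8\|\Sigma\|$. This tends to zero with the variance of $Y$, locally uniformly in its mean. Integration over the mean and Fatou's lemma give $g=0$ almost everywhere. Thus $X$ is admissible.

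We do not know whether $n_0=1$ suffices for log-concave families. Our proof does not give a practical value of $n_0$.

*Remark 2.* — Some regularity is also needed. Take $p\ge5$ independent coordinates, each generated by weights proportional to $e^{-k^4}$ on $\mathbb Z$. Then $N(t)\asymp t^{p/4}$, so the family is transient.

At $\theta_i=\pm4k^3$, the $i$-th coordinate has mean $\pm k+o(1)$ and variance $O(e^{-ck^2})$. If $\bar X+g$ has risk at most $p$, then $nE_\theta|g|_\theta^2\le4p$. So the flux of $E_\theta g$ through the boundary of the corresponding cube of means tends to zero. Integrating (3) over these cubes gives $g=0$. Hence $\bar X$ is admissible for every $n$.

*Proof of Theorem 5* (i) *and* (ii). — Part (i) is the information inequality method of Hodges and Lehmann (1951). Suppose that $\bar X+g$ has risk at most $p$, and put $Q=E_\theta|g|_\theta^2$. Multiply (3) by $v^2$, with $v$ Lipschitz and compactly supported, and integrate by parts. This gives

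$$n\int v^2Q\,d\mu\le4\int|v|\,|E_\theta g|_\theta\,|\nabla v|_\theta\,d\mu\le4\Big(\int v^2Q\,d\mu\Big)^{1/2}\mathcal E(v)^{1/2}.$$

Recurrence forces $Q=0$ almost everywhere, and so $g=0$ almost surely.

For (ii), Theorems 9 and 11 below give a statistic $g$ of $n_0$ observations and a function $h>0$ such that

$$\operatorname{div}E_\theta g\le-\tfrac12h(\theta),\qquad E_\theta|g|_\theta^2\le Ch(\theta)\qquad(\theta\in\Theta).\tag{6}$$

For $n\ge n_0$, compute $g$ from the first $n_0$ observations. By (3), the estimator $\bar X+g/(2Cn)$ has risk at most $p-h/(4Cn)$. ■

Part (iii), Theorem 6 and Corollary 7 are proved in Section 6.

## 4. HESSIANS OF POTENTIALS AND A SUPERSOLUTION

In this section the family is transient. Let $G_\alpha=(\alpha-\mathcal L)^{-1}$, and let $G=\lim_{\alpha\downarrow0}G_\alpha$ be the Green operator. By the maximum principle, $G$ maps bounded compactly supported functions to bounded functions. By symmetry, for $f\in L^1$ we have $G_\alpha f\to Gf$ in $L^1_{\rm loc}$ and $-\mathcal LGf=f$.

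### 4.1. A Calderón–Zygmund inequality

Let $Hu$ be the Hilbert–Schmidt norm of $\Sigma^{-1/2}(\nabla^2u)\Sigma^{-1/2}$.

THEOREM 8. — *For $f\in L^1\cap L^2$ and $1<q\le3/2$,*

$$\|HGf\|_2\le\|f\|_2,\qquad \|HGf\|_q^q\le\frac C{q-1}\|f\|_q^q.$$

*Remark.* — The $L^2$ bound comes from a classical identity of Kähler geometry. The passage to weak $L^1$ follows the obstacle method of Ouyang, Spector and Stockdale (2026). That method was applied on manifolds by Chen, Jiang, Li and Li (2026), and to Gaussian Hessians by Chen, Chewi, Lu and Zhang (2026). The $L^1$ estimate used in it is that of Brezis and Strauss (1973).

*Proof.* — Let $u\in C_c^\infty$. The Jacobian of $\nabla u$ with respect to $\mu$ is $J=(\nabla^2u)\Sigma^{-1}$. Two integrations by parts in $\mu$ give $\int\operatorname{tr}(J^2)\,d\mu=\int(\operatorname{tr}J)^2d\mu$, that is,

$$\|Hu\|_2=\|\mathcal Lu\|_2.\tag{7}$$

The weighted Laplacian of a complete manifold is essentially self-adjoint on $C_c^\infty$ (Grigor'yan, 2009, Chapter 11). So (7) extends to the domain of $\mathcal L$, and $\|HG_\alpha f\|_2\le\|f\|_2$.

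Fix $\lambda>0$ and put $T_\delta(s)=\max(-1,\min(1,s/\delta))$. Let $v_\delta\in W^{1,2}$ minimize the coercive convex functional

$$\tfrac12\mathcal E(v)+\int\Big(\tfrac\alpha2v^2+\lambda\int_0^vT_\delta(s)\,ds-fv\Big)d\mu.$$

Then $(\alpha-\mathcal L)v_\delta=f-w_\delta$, where $w_\delta=\lambda T_\delta(v_\delta)$. Test this equation with $T_\epsilon(v_\delta)$ and let $\epsilon\downarrow0$. We obtain $\|w_\delta\|_1\le\|f\|_1$, and hence $\|w_\delta\|_2^2\le\lambda\|f\|_1$.

Along a sequence $\delta\downarrow0$, $w_\delta$ converges weakly in $L^2$ to some $w$. By Rellich's theorem we may also assume that $v_\delta\to v=G_\alpha(f-w)$ almost everywhere. Where $v\neq0$ we have $|w_\delta|\to\lambda$, so $\operatorname{vol}\{v\ne0\}\le\|f\|_1/\lambda$.

The Hessian of $v\in W^{2,2}_{\rm loc}$ vanishes almost everywhere on $\{v=0\}$, and there $HG_\alpha f=HG_\alpha w$. Consequently

$$\operatorname{vol}\{HG_\alpha f>\lambda\}\le\frac{\|f\|_1}\lambda+\frac{\|w\|_2^2}{\lambda^2}\le\frac{2\|f\|_1}\lambda.$$

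Marcinkiewicz interpolation gives the $L^q$ bound for $G_\alpha$. Both bounds pass to $G$ by weak lower semicontinuity. ■

### 4.2. The vector field

Put $\ell(s)=\max\{3,\log(1/s)\}$ and $\bar s=s\,\ell(s)^3$. The map $s\mapsto\bar s$ is increasing. If $h$ is moderate, so is $\bar h$.

THEOREM 9. — *In a transient, uniformly regular family, there are a vector field $F$ and a moderate function $h$, with $0<h\le C$, such that*

$$\operatorname{div}F=-h,\qquad |F(\theta)|_\theta^2\le h(\theta).$$

*In the chart at each $\theta$, the field extends holomorphically to $|\xi|<c$, and there*

$$|F(\xi)-F(0)|\le C\bar h(\theta).\tag{8}$$

*Proof.* — Let $\Phi(s)=s/\ell(s)^3$, so that $0\le\Phi'\le2\ell^{-3}$. On the set $\mathcal B=\{f\ge0:\|f\|_1\le1,\ \|f\|_2\le1\}$, which is closed in $L^2$, define

$$a_j(f)=\frac1{\operatorname{vol}B_j}\int_{B_j}HGf\,d\mu,\qquad \mathcal Tf=\varepsilon\Big(b_0+\sum_j\Phi(a_j(f))\,b_j\Big).$$

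By (5), for $q=1,2$ and any coefficients $c_j$,

$$\Big\|\sum c_jb_j\Big\|_q^q\le C\sum|c_j|^q\operatorname{vol}B_j.\tag{9}$$

Bounded overlap gives $\sum a_j^q\operatorname{vol}B_j\le C\|HGf\|_q^q$ for $1\le q\le2$. Theorem 8 therefore yields

$$\|\mathcal Tf\|_2\le C\varepsilon,\qquad \|\mathcal Tf-\mathcal Tf'\|_2\le C\varepsilon\|f-f'\|_2.$$

For the $L^1$ norm, put $\Lambda(\lambda)=\sum_{a_j>\lambda}\operatorname{vol}B_j$. The $L^2$ bound gives $\Lambda(\lambda)\le C\lambda^{-2}$. For $\lambda\le1$, Theorem 8 with $q=1+1/\ell(\lambda)$ gives $\Lambda(\lambda)\le C\ell(\lambda)/\lambda$. Hence

$$\sum_j\Phi(a_j)\operatorname{vol}B_j=\int_0^\infty\Phi'\Lambda\,d\lambda\le C\int_0^1\frac{d\lambda}{\lambda\,\ell(\lambda)^2}+C\le C.$$

By (9), $\|\mathcal Tf\|_1\le C\varepsilon$. So for a small constant $\varepsilon$, $\mathcal T$ is a contraction of $\mathcal B$. Let $f$ be its fixed point.

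Being an integrable positive combination of the $b_j$, $f$ is finite, positive and moderate. In the chart at $\theta$ it has a holomorphic extension to $|\xi|<c$ bounded by $Cf(\theta)$. Also $\Phi(a_j)\le Cf$ on $B_j$. Considering separately $a_j\le f$ and $a_j>f$, we deduce that

$$a_j\le Cf\,\ell(f)^3\quad\text{on }B_j.\tag{10}$$

Now set

$$u=1+Gf,\qquad F=\nabla\log u,\qquad h=f/u+|F|_\theta^2.$$

Then $\operatorname{div}F=-h$. Fix $\theta$, work in its chart, and put $s=f(\theta)/u(\theta)$. The function $u-cf(\theta)(r^2-|\xi|^2)$ is superharmonic on $|\xi|<r$ and positive on the boundary. Hence $s\le C$.

Choose $j$ so that $\theta$ lies in the ball of radius $r/4$ concentric with $B_j$. By Poincaré's inequality, applied twice, $u$ differs from an affine function of $\xi$ by at most $Ca_j$ on average over $B_j$. Affine functions are annihilated by $\mathcal L$, so Theorem 4 applies to the difference. Using (10) and $\ell(f(\theta))\le\ell(s)$, we obtain on a complex ball $|\xi|<c$

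$$u(\xi)/u(0)=1+F(0)\cdot\xi+Q(\xi),\qquad Q(0)=0,\quad |Q|+|\nabla Q|\le C\bar s.$$

Positivity of $u$ implies $|F(0)|\le C$. After shrinking the ball, $|u(\xi)/u(0)-1|\le1/2$. Logarithmic differentiation then gives

$$|F(\xi)-F(0)|\le C(\bar s+|F(0)|^2)\le C\bar h(\theta).$$

This proves (8), and $h\le C$.

Finally, $\bar s^2\le Cs$, so the last two displays give $h(\eta)\le Ch(\theta)$ when $\rho(\theta,\eta)\le c$. Iteration along a shortest path shows that $h$ is moderate. ■

## 5. ESTIMATION OF A VECTOR FIELD WITH SMALL BIAS

We need a weighted polynomial approximation that is valid on all of $\mathbb R^p$.

LEMMA 10. — *Given $M\ge1$, there are $b,C$, depending only on $p$ and $M$, with the following property. Let $k\ge p+2$, and let $T\in C^k(\mathbb R^p)$ be real and supported in the unit ball, with $|\partial^\beta T|\le(Mk)^{|\beta|}$ for $|\beta|\le k$. Then there is a real polynomial $P$ of degree at most $K=\lceil e^{k/24}\rceil$ such that*

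$$|P-T|+|\nabla P-\nabla T|\le Ce^{-k/2}e^{b|\xi|}\qquad(\xi\in\mathbb R^p).$$

*The absolute values of its coefficients sum to at most $C^K$.*

*Proof.* — Write $T(\xi)=\int\tilde T(y)e^{iy\cdot\xi}dy$, where $|\tilde T(y)|\le C\min\{1,(Mk/|y|_\infty)^k\}$. The frequencies with $|y|_\infty>eMk$ contribute at most $Ck^{p+1}e^{-k}$ to $T$ and $\nabla T$.

Put $a=24\pi eM$ and $b=a\sqrt p$. The function $z(\zeta)=(4a/\pi)\arctan\zeta$ maps the unit disc onto the strip $|\operatorname{Re}z|<a$. On the unit polydisc, expand

$$\exp\sum_lz(\zeta_l)\xi_l=\sum_\beta c_\beta(\xi)\zeta^\beta.$$

Each $c_\beta$ is a polynomial of degree at most $|\beta|$. The Taylor coefficients of $z$ are square summable, so $|z|$ has bounded means on circles. Cauchy's formula thus gives $|c_\beta|+|\nabla c_\beta|\le Ce^{b|\xi|}$ for real $\xi$.

At $\zeta_l=i\tanh(\pi y_l/4a)$ the series equals $e^{iy\cdot\xi}$. If $|y|_\infty\le eMk$, then $|\zeta_l|\le1-\tau$ with $\tau=e^{-k/48}$, and

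$$\sum_{|\beta|>K}(1-\tau)^{|\beta|}\le(2/\tau)^pe^{-K\tau/2}\le Ce^{-k}.$$

Truncate the series at degree $K$, integrate against $\tilde T$ over $|y|_\infty\le eMk$, and take the real part. This gives $P$ with the stated error. In particular $|P|\le C$ on $[-1,1]^p$, and expansion in Chebyshev polynomials bounds its coefficients. ■

THEOREM 11. — *Let $F$ and $h$ be as in Theorem 9. For some $n=n_0(p,\kappa,m)$ there is a function $g$ of $\bar X$ satisfying* (6).

*Proof.* — We first fix $n$, a large multiple of $m$, and then a large integer $k_*$. Constants $C'$ may depend on both. The constants $C$ and $C_n$ do not depend on $k_*$.

*Step 1: the plug-in estimate.* Let $g_*=F(\hat\theta)$. Integrating the derivative bound implied by (8) along a shortest path gives

$$|F(\eta)-F(\theta)|_\theta\le C\bar h(\theta)e^{C\rho(\theta,\eta)}.$$

For large $n$, Lemma 3 and the bound $\bar h^2\le Ch$ yield

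$$E_\theta|g_*-F(\theta)|_\theta^2\le C_n\bar h(\theta)^2,\qquad E_\theta|g_*|_\theta^2\le C_nh(\theta).\tag{11}$$

Let $J(\theta)=F(\theta)-E_\theta g_*$. In the chart at $\theta$, with $S=Z_1+\dots+Z_n$,

$$J(\xi)=F(\xi)-F(0)-E_\theta\big[(g_*-F(0))\,e^{\xi\cdot S-n\psi_\theta(\xi)}\big].$$

For complex $|\xi|\le r/2$, the exponential has second absolute moment at most $e^{3n}$. So $J$ is holomorphic and bounded by $C_n\bar h(\theta)$ on a ball whose radius does not depend on $n$.

*Step 2: localization.* Put $h_j=h(\theta_j)$ and $k_j=k_*+\lceil6\log\ell(h_j)\rceil$. Then

$$\bar h_je^{-k_j/2}\le e^{-k_*/2}h_j.\tag{12}$$

If $B_i$ meets $B_j$, then $|k_i-k_j|\le C$, so $k_i\le2k_j$ for large $k_*$.

In the chart at $\theta_j$, choose an Ehrenpreis cutoff $0\le\chi_j\le1$ that equals $1$ for $|\xi|\le r/4$, vanishes for $|\xi|\ge r/2$, and satisfies

$$|\partial^\beta\chi_j|\le(Ck_j)^{|\beta|}\qquad(|\beta|\le2k_j).$$

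It is obtained by repeated convolution (Hörmander, 1983, Theorem 1.4.2). The functions $\phi_j=\chi_j\prod_{i<j}(1-\chi_i)$ sum to one. They satisfy bounds of the same form for $|\beta|\le k_j$, because the overlap is bounded and neighbouring charts differ by uniformly bounded affine maps.

Fix a probability density $\gamma$ supported in $\{|z|\le\kappa^{-1}\}$, with $|\partial^\beta\gamma|\le C^{|\beta|+1}(|\beta|!)^2$. A rescaled product of the usual bumps $\exp(-1/(1-z_l^2))$ will do. Put $\hat\gamma(\xi)=\int e^{\xi\cdot z}\gamma(z)\,dz$. Then $|\hat\gamma|\ge c$ on the complex unit ball, and $|\hat\gamma|+|\nabla\hat\gamma|\le2e^{|\xi|}$.

In the chart at $\theta_j$, define

$$T_j=\phi_j\,J\,e^{n\psi_j}/\hat\gamma,$$

extended by zero. Cauchy's estimates and Leibniz's rule give

$$|\partial^\beta T_j|\le C_n\bar h_j(Mk_j)^{|\beta|}\qquad(|\beta|\le k_j),$$

with $M$ independent of $n$ and $k_*$. Apply Lemma 10 to the components of $T_j/(C_n\bar h_j)$ and scale back. This gives a vector polynomial $P_j$ of degree at most $K_j=\lceil e^{k_j/24}\rceil$. The exponent $b$ is independent of $n$.

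*Step 3: local corrections.* Continue in the chart at $\theta_j$. By (A2) and convolution, Lebesgue measure on $\{|z|\le\kappa^{-1}\}$ has a density $w_j\le C_n$ with respect to the law of $S$ under $P_{\theta_j}$. Define

$$g_j=w_j(S)\,\big(P_j(-\partial)\gamma\big)(S).$$

Integration by parts shows that $E_\xi g_j=e^{-n\psi_j}\hat\gamma P_j$ throughout $\Theta$. Thus

$$e_j:=E_\xi g_j-\phi_jJ=e^{-n\psi_j}\hat\gamma\,(P_j-T_j).$$

By Lemma 1 (ii), both $(\nabla^2\psi_j)^{-1}$ and $\nabla\psi_j$ are bounded at $\theta$ by $Ce^{C\rho(\theta_j,\theta)}$. Lemma 10 and (12) therefore give

$$|\operatorname{div}e_j(\theta)|\le C_ne^{-k_*/2}h_j\exp\{C\rho(\theta_j,\theta)+(b+1)|\xi|-nD(\theta_j,\theta)\}.$$

By Lemma 1 (iii) and the moderation of $h$, we may fix $n$ so large that

$$|\operatorname{div}e_j(\theta)|\le C_ne^{-k_*/2}h(\theta)\,e^{-A\rho(\theta_j,\theta)}.\tag{13}$$

For the size of $g_j$, note that $K_j\le C'\ell(h_j)^{1/4}$ and $h_j\le Ce^{-\ell(h_j)}$. Hence

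$$|g_j|_{\theta_j}\le C_n\bar h_jC^{K_j}(K_j!)^2\le C'h_j\,\ell(h_j)^3e^{C'\ell(h_j)^{1/2}}\le C'h_j^{1/2}.\tag{14}$$

*Step 4: summation.* Return to the original coordinates and put $g=g_*+\sum_jg_j$. If $g_j\ne0$, then $|\bar X-\mu(\theta_j)|_{\theta_j}\le1/n$. For $n>2/r$ this implies $\hat\theta\in B_j$. By (14), bounded overlap and Lemma 1 (ii),

$$\sum_j|g_j|_\theta\le C'h(\theta)^{1/2}e^{C\rho(\theta,\hat\theta)}.$$

The exponent $C$ is independent of $n$ and $k_*$. So Lemma 3 and (11) give $E_\theta|g|_\theta^2\le C'h(\theta)$.

The same bound permits termwise integration, also against the score. Therefore

$$\operatorname{div}E_\theta g=\operatorname{div}F+\sum_j\operatorname{div}e_j\le-h+C_ne^{-k_*/2}h,$$

by (13) and (5). Taking $k_*$ large proves (6). ■

## 6. PROOFS

*Proof of Lemma 1.* — Condition (A1) says that $|\nabla^3\psi[v,v,v]|\le\kappa(v^T\Sigma v)^{3/2}$. By Fatou's lemma, $\psi\to\infty$ at $\partial\Theta$. Thus $\psi$ is self-concordant, and two standard consequences apply (Nesterov and Nemirovskii, 1994, Section 2.1). First,

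$$|\nabla^3\psi[v,v,w]|\le\kappa\,(v^T\Sigma v)(w^T\Sigma w)^{1/2}.\tag{15}$$

Second, if $s=\kappa|\xi|/2<1$, then $\xi$ represents a point of $\Theta$, and

$$(1-s)^2I\le\nabla^2\psi_\theta(\xi)\le(1-s)^{-2}I.$$

It follows that $E_\theta e^{c|Z_1|}\le C$. Hence $E_\theta e^{\xi\cdot Z_1}$ is holomorphic and within $1/2$ of $1$ on a fixed complex ball. This proves (i). Part (ii) follows by integrating (15), and then $d\mu=\Sigma\,d\theta$, along a shortest path.

In (iii), the second term is controlled because $\psi_\theta$ is convex, vanishes at $0$, and is at least $r^2/4$ on $|\xi|=r$. For the third term, put $z=\Sigma(\eta)^{-1/2}(\mu(\theta)-\mu(\eta))$. Then

$$D(\theta,\eta)=\sup_\xi\{\xi\cdot z-\psi_\eta(\xi)\}\ge r|z|-1.$$

For the first term, let $\sigma(s)$ be the Fisher speed of the path $\eta+s(\theta-\eta)$, and let $l(s)=\int_0^s\sigma$. Then $D(\theta,\eta)=\int_0^1s\sigma^2ds$ and $|(1/\sigma)'|\le\kappa/2$. If $s\sigma(s)\le1/\kappa$, it follows that $\sigma\le2\sigma(s)$ on $[0,s]$. Thus always $s\sigma(s)\ge\min\{l(s)/2,1/\kappa\}$, and

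$$D(\theta,\eta)\ge\int_0^{l(1)}\min\{l/2,1/\kappa\}\,dl\ge\rho(\theta,\eta)/\kappa-C.\qquad■$$

*Proof of Lemma 2.* — For a large constant $B$, put

$$\rho_j(\theta)=\frac{\sum_i\rho(\theta_j,\theta_i)e^{-BD(\theta_i,\theta)}}{\sum_ie^{-BD(\theta_i,\theta)}}.$$

In the chart at $\theta$, moving from $0$ to $\xi$ changes $D(\theta_i,\cdot)$ by $\psi_\theta(\xi)-\xi\cdot z_i$. Here $|z_i|=|\mu(\theta_i)-\mu(\theta)|_\theta\le C(1+D(\theta_i,\theta))$. So for complex $|\xi|<c$, the $i$-th exponential has modulus at most $Ce^{-BD(\theta_i,\theta)/2}$.

By Lemma 1 (iii) and (5), these bounds have a bounded sum, even after multiplication by $1+\rho(\theta_i,\theta)$. The denominator is at least $c$ at $\xi=0$, and hence is bounded away from zero on a smaller ball. On that ball, $\rho_j-\rho(\theta_j,\theta)$ is holomorphic and bounded. Take $b_j=e^{-A\rho_j}$. ■

*Proof of Lemma 3.* — Write $\Lambda_y(\eta)=(\eta-\theta)\cdot y-\psi(\eta)+\psi(\theta)$. By (5), the sum of likelihood ratios

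$$W=\sum_j\exp\{n\Lambda_{\bar X}(\theta_j)-A\rho(\theta,\theta_j)\}$$

has $E_\theta W\le C$. For $0<t<1$, the point $y=(1-t)\mu(\theta)+t\bar X$ equals $\mu(\eta_t)$ for some $\eta_t\in\Theta$. Choose $\theta_j$ within $r/8$ of $\eta_t$. Since $\Lambda_{\mu(\theta)}\le0$,

$$t\Lambda_{\bar X}(\theta_j)\ge\Lambda_y(\theta_j)=D(\eta_t,\theta)-D(\eta_t,\theta_j)\ge c\rho(\theta,\eta_t)-C.$$

If the right side is positive, it is also a lower bound for $\Lambda_{\bar X}(\theta_j)$. Otherwise $\rho(\theta,\eta_t)\le C$. In both cases

$$e^{(cn-A)\rho(\theta,\eta_t)}\le C_n(1+W).$$

For $n\ge2A/c$, the points $\eta_t$ therefore stay in a compact set almost surely. Let $t\uparrow1$. ■

*Proof of Theorem 6.* — If $\Theta\ne\mathbb R^p$, some non-constant affine function is positive on $\Theta$. It is harmonic, so the family is transient.

Suppose next that $\int_1^\infty dt/N<\infty$. The Hessian of $\psi^*$ in $\mu$ is $\Sigma^{-1}$. So the variance inequality of Brascamp and Lieb (1976, Theorem 4.1) gives, for bounded Lipschitz $w$,

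$$\inf_a\int(w-a)^2e^{-\psi^*/t}d\mu\le t\int|\nabla w|_\theta^2\,e^{-\psi^*/t}d\mu\le t\,\mathcal E(w).\tag{16}$$

We combine this with Maz'ya's truncation argument. Put $t_j=2^jt_0$ and $K_j=\{\psi^*\le t_j\}$, with $t_0$ so small that $K_0$ is compact in the mean space. Let $v$ be Lipschitz, compactly supported and equal to $1$ on $K_0$. Let $m_j$ be a median of $v$ on $K_j$, and put $a_j=\min_{i\le j}m_i$. Then $a_0=1$, while $a_j\le0$ eventually because $N\to\infty$.

Let $w_j$ be $v$ truncated to $[a_{j+1},a_j]$. If $a_{j+1}<a_j$, then $w_j=a_j$ on at least half of $K_j$, and $w_j=a_{j+1}$ on at least half of $K_{j+1}$. By (16),

$$(a_j-a_{j+1})^2\le8e^2\,\frac{t_j}{N(t_j)}\,\mathcal E(w_j).$$

Since $\sum\mathcal E(w_j)\le\mathcal E(v)$, the Cauchy–Schwarz inequality gives $1\le8e^2\mathcal E(v)\sum t_j/N(t_j)$. The series converges, so $\mathcal E(v)$ is bounded below. This proves (i).

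Now let $\Theta=\mathbb R^p$. The set $\Theta_t=\{\psi\le t\}$ is a smooth convex body. Let $\Theta_t^\circ$ be its polar, $W$ the square of its gauge, and $U=\{W<1/4\}$. Convexity and $\psi\ge0$ give $\psi\ge t(W^{1/2}-1)$. Hence

$$t\Theta_t^\circ\subset\{\psi^*\le t\}.$$

For $\theta\in U$ and $\eta\in\Theta_t$, we have $\mu(\theta)\cdot\eta/2\le\psi(\theta+\eta/2)\le t$. Also $\nabla W(\theta)\in\Theta_t^\circ$. So the injective map $\nabla(\psi+tW)$ sends $U$ into $3t\Theta_t^\circ$. It follows that

$$t\int_U\mathcal LW\,d\mu\le\int_U\det(\Sigma+t\nabla^2W)\,d\theta\le3^pN(t).$$

For $v_t=\min\{1,(2-8W)_+\}$, integration by parts now gives

$$\mathcal E(v_t)\le64\int_U(\tfrac14-W)\,\mathcal LW\,d\mu\le16\cdot3^p\,N(t)/t.$$

Suppose that $2\Theta_{t_k}\subset\Theta_{t_{k+1}}$ and $\sum t_k/N(t_k)=\infty$. The gradients of the $v_{t_k}$ then have disjoint supports, and $v_{t_k}=1$ on any given compact set for large $k$. Convex combinations with weights proportional to $t_k/N(t_k)$ have arbitrarily small energy. So the family is recurrent.

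Under (ii), a sparse sequence on which $N(t)/t$ is bounded has these properties. Under (iii), a geometric sequence with large ratio has them whenever the integral diverges. The other half of (iii) follows from (i). ■

*Proof of Corollary 7.* — If $d>2$, then $\int_1^\infty dt/N<\infty$, and Theorems 6 and 5 apply.

If $\Theta\subset\{\theta\cdot e\le1\}$ for some $e\ne0$, then for $t\ge1$ the convex set $\{\psi^*\le t\}$ contains $te$ and a fixed ball. Its volume then grows at least linearly. Thus $d<2$ implies $\Theta=\mathbb R^p$, and Theorem 6 (ii) applies.

For a log-concave density, take $V$ lower semicontinuous and let constants depend on $V$. Integrability of $e^{-V/2}$ gives $\psi(\theta)\le\sup_x\{\theta\cdot x-V(x)/2\}+C$, so $\psi^*\ge V/2-C$. Let $B$ be a ball about $0$ on which $V$ is bounded. Jensen's inequality on $(x+B)/2$ gives $\psi(\theta)\ge\theta\cdot x/2-V(x)/2-C$, so $\psi^*(x/2)\le V(x)/2+C$. These two bounds and $N(2t)\le2^pN(t)$ prove the last assertion. ■

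*Proof of Theorem 5* (iii). — Replace each Poisson coordinate by two independent normal coordinates of variance $1/2$, regarded as one complex variable. The new family is uniformly regular.

It is also transient. Otherwise its diffusion would remain recurrent after the normal part of $\mathcal L$ is halved, since energies change by a factor of at most two. In each plane the halved operator is $\frac14\Delta_\omega$. The polydisc transform carries it to $\partial_\mu\,\mu\,\partial_\mu$, the Poisson part of $\mathcal L$. The original family would then be recurrent.

Thus (6) holds for the new family, with $n=n_0$. We restore the Poisson coordinates one at a time. Let $Y$ be $\sqrt n$ times the sample mean of a normal pair, with density $\pi^{-1}e^{-|y-\omega|^2}$, and let $U$ denote the other data.

Averaging over the orthogonal group of the plane preserves (6), with $h$ averaged. So we may assume that the part of $g$ belonging to this pair is $n^{-1/2}Ya(|Y|^2,U)$, with $a$ real. We may also assume that the other components depend only on $(|Y|^2,U)$.

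Let $X$ be the total Poisson count, with mean $\sigma=|\omega|^2$. Given $X$, let $\Gamma$ be a standard gamma variable of shape $X+1$. Expand $e^{\bar\omega y+\omega\bar y}$ in a power series and integrate over the angle. This gives the classical fact that $|Y|^2$ has the law of $\Gamma$, and also

$$E[\bar\omega Yk(|Y|^2)]=E[Xk(\Gamma)],\qquad E[|Y|^2k(|Y|^2)]=\sigma^{-1}E[X^2k(\Gamma)].\tag{17}$$

Use $2n^{-1}Xa(\Gamma,U)$ as the Poisson component of $g$, and substitute $\Gamma$ for $|Y|^2$ in the other components. Write $E[Ya]=\omega\alpha(\sigma)$, with the other parameters fixed. By the first identity in (17), the old and new components both contribute $2(\sigma\alpha)'$ to the divergence. By the second, the contribution to $E_\theta|g|_\theta^2$ is doubled.

So (6) is preserved, with a larger constant. Taking the conditional expectation given the data removes the randomization, and the proof ends as for (ii). ■
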